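# How Far Beyond Random Can Regular 2-CSPs Be Approximated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint on two variables over a domain of size $d$ is *$r$-regular* if every value of either variable is compatible with exactly $r$ values of the other. A random assignment satisfies a fraction $r/d$ of such constraints, and Engebretsen and Guruswami gave an algorithm with performance ratio $r/d+\Omega(d^{-4})$. We determine how far this can be improved. Assuming the Unique Games Conjecture, for all large $d$ and all $1\le r<d$ the approximation threshold is
$$\frac rd+\Theta\Big(\frac{(d-r)\ln^2 d}{d^2\,(r+\ln d)}\Big).$$
In two ranges we also find the leading constant. For $r\le 2\ln d$ the threshold is $(2e+o(1))\ln d/d$, and the same value is the threshold for unrestricted 2-CSPs. For $16\ln d\le r=o(d)$ it is $r/d+(1+o(1))K^2\ln^2 d/(d(r+2K\ln d))$, where $K\approx 6.72$ is explicit. The algorithms are unconditional. The hard instances hide a union of random permutations in a part of the domain that a random assignment seldom visits.

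## 1 Introduction

Many constraint satisfaction problems (CSPs) on three variables cannot be approximated better than by a random assignment. Engebretsen and Guruswami [4] asked whether this can happen with two variables over a large domain. They showed that it cannot when the constraints are regular, and Håstad [6] later removed the regularity assumption. In both results the margin over the random assignment shrinks quickly as the domain grows. In this paper we find the true size of the margin for regular constraints.

**Definition 1.** *A randomized polynomial time algorithm has* performance ratio $\alpha$ *if the expected weight of its solution is always at least $\alpha$ times the optimum. A problem is* UG-hard *if it is **NP**-hard under Khot's Unique Games Conjecture [8].*

A proof of the conjecture has been announced in a recent preprint [13]. Given that result, "UG-hard" can be read as "**NP**-hard" throughout.

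### 1.1 Formal definitions of the problems

An instance of Max 2-CSP($d$) is a weighted collection of constraints. Each is a relation $A\subseteq[d]^2$ applied to two distinct variables, and we identify $A$ with its 0/1 matrix. In Max Reg($r,d$), every row and column of every $A$ sums to $r$. The cases $r=1$ and $r=d-1$ are called Max BIJ($d$) and Max Co-BIJ($d$) in [4]. In Max E2-Lin($d$) the constraints are linear equations modulo $d$.

The domain size is a sufficiently large constant, and asymptotic notation refers to $d\to\infty$. We write
$$L=\ln d,\qquad \rho=\frac rd,\qquad G=\frac{(1-\rho)L^2}{d(r+L)},\qquad K=\min_{z>0}\frac2z\Big(e^z-1+\sqrt{e^z(e^z-1)}\Big)\approx6.72 .$$
The *gain* of an algorithm for Max Reg($r,d$) is its performance ratio minus $\rho$.

### 1.2 Our results

**Earlier bounds:** The gain in [4] is $\Omega(d^{-4})$, and Håstad's algorithm [6] gains $\Omega((d-r)/(d^3L))$. Kindler, Kolla and Trevisan [10] obtained ratio $\Omega(L/d)$ for every 2-CSP, which beats $\rho$ only when $r=O(L)$. On the hardness side, the results of Khot, Kindler, Mossel and O'Donnell [9] limit the gain to $O(L/d)$ for $r=1$ and, through Max $d$-Cut, to $O(L/d^2)$ for $r=d-1$. Lee and Manurangsi [11] showed that it is UG-hard to satisfy more than a fraction $O(L^2/d)$ of an almost satisfiable 2-CSP. We know of no earlier matching bounds on the gain for any $r\gg L$.

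**All degrees:** Our main result gives the order of the optimal gain.

**Theorem 1.** *There is an absolute constant $C$ such that, for all large $d$ and all $1\le r<d$, Max Reg($r,d$) has an algorithm with performance ratio $\rho+G/3$ and is UG-hard to approximate within $\rho+CG$. If $r\ge16L$, the hardness holds on $(1-\varepsilon)$-satisfiable instances for every $\varepsilon>0$.*

This gain exceeds that of [6] by a factor of order $dL^3/(r+L)$. Under the conjecture, the theorem also shows that the random assignment is optimal up to a factor $1+o(1)$ exactly when $r/\ln d\to\infty$.

**Leading constants:** For most $r=o(d)$ our two bounds agree asymptotically.

**Theorem 2.** *Max 2-CSP($d$) has an algorithm with performance ratio $(2e-o(1))L/d$. It is UG-hard to approximate Max E2-Lin($d$), or Max Reg($r,d$) for any $r\le2L$, within $(2e+o(1))L/d$.*

The hardness for $r=1$ and for linear equations already follows from [9]. What is new in Theorem 2 is the matching constant in the algorithm and the extension to larger $r$.

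**Theorem 3.** *Let $16L\le r=o(d)$ and $G^*=K^2L^2/(d(r+2KL))$. Then Max Reg($r,d$) has an algorithm with performance ratio $\rho+(1-o(1))G^*$ and is UG-hard to approximate within $\rho+(1+o(1))G^*$.*

**Organization:** Section 2 contains the algorithms. Section 3 recalls how tests yield hardness results, and Section 4 develops the Gaussian estimates for our tests. Section 5 constructs the tests and completes the proofs. Section 6 lists what remains open, and two calculations are deferred to the appendix.

## 2 Approximation algorithms

We use the semidefinite relaxation of [4], shown in Fig. 1. As in [1, 4], we perturb a fixed distribution by a random vector with zero sum, and fall back on a uniform value if the result is not a distribution. Our perturbation is concentrated on values whose Gaussian projection is close to $\sqrt{2\ln d}$. Projections of this size also drive the algorithms of [3, 5, 10].

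> Maximize the weighted average, over constraints $A(x,x')$, of $\sum_{(a,b)\in A}\langle u^x_a,u^{x'}_b\rangle$, subject to the following for all variables $x,x'$:
>
> - $\langle u^x_a,u^{x'}_b\rangle\ge0$ for all $a,b$, and $\langle u^x_a,u^x_b\rangle=0$ for $a\ne b$;
> - $\sum_{a,b}\langle u^x_a,u^{x'}_b\rangle=1$, including when $x=x'$.
>
> **Figure 1.** The semidefinite relaxation.

The constraints force $\sum_a u^x_a$ to be the same unit vector for every $x$. Hence $\mu_{ab}=\langle u^x_a,u^{x'}_b\rangle$ is a probability distribution with marginals $|u^x_a|^2$ and $|u^{x'}_b|^2$. We ignore the arbitrarily small error made in solving the program.

Let $\alpha=L^7/d$, and let $\tau$ be the point that a standard Gaussian exceeds with probability $\alpha$. Put $\varphi(X)=\mathbf 1[X>\tau]/\alpha-1$. Define $\psi(\eta)=\mathrm E[\varphi(X)\varphi(Y)]$, where $X$ and $Y$ are standard Gaussians with correlation $\eta$.

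> Solve the relaxation and draw one standard Gaussian vector $g$. Then treat each variable as follows, where $u_1,\dots,u_d$ are its vectors.
>
> 1. Let $h_a=d|u_a|^2$. Call $a$ *light* if $h_a<L^{-2}$.
> 2. Compute from $h$ weights $y_a\ge1/L$ with average 1.
> 3. For light $a$, let $c_a=\zeta_a=0$. For other $a$, let $c_a=(1-1/L)\min\{y_a,L\}$ and $\zeta_a=c_a\varphi(\langle g,u_a\rangle/|u_a|)$.
> 4. Let $Z=\frac1d\sum_a\zeta_a$ and $q_a=(y_a+\zeta_a-Z)/d$.
> 5. Using fresh randomness, draw the value from $q$ if $Z\le L^{-2}$, and uniformly otherwise.
>
> **Figure 2.** The rounding scheme. The rule in Step 2 is specified in Sections 2.1 and 2.2.

Fix a constraint $A(x,x')$. The index $a$ refers to $x$, and the index $b$ and primed vectors refer to $x'$. Let $v=\sum_A\mu_{ab}$ and $w_{ab}=\sqrt{h_ah_b}$. If neither $a$ nor $b$ is light, their projections have correlation $\eta_{ab}=d\mu_{ab}/w_{ab}\in[0,1]$. With $z_{ab}=2L\eta_{ab}$ we then have
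$$w_{ab}z_{ab}=2Ld\,\mu_{ab}.\tag{1}$$
For the remaining pairs set $\eta_{ab}=0$.

**Lemma 1.** *The scheme in Fig. 2 is well defined, and*
$$\Pr[x=a,\ x'=b]\ge d^{-2}c_ac_b(1+\psi(\eta_{ab}))-d^{-10}.\tag{2}$$
*If $A$ is $r$-regular, it is satisfied with probability at least*
$$\frac1{d^2}\sum_{(a,b)\in A}\Big(y_ay_b+(1-\rho)c_ac_b\psi(\eta_{ab})\Big)-\frac{\rho(1-v)}{L^3}-d^{-10}.\tag{3}$$

*Proof.* The $q_a$ sum to 1. Since $y_a-c_a\ge y_a/L\ge L^{-2}$, the condition $Z\le L^{-2}$ gives $q_a\ge(c_a+\zeta_a)/d\ge0$.

The $\zeta_a$ of one variable are independent, because its vectors are orthogonal. They have mean zero, are bounded by $L/\alpha$, and have total variance at most $Ld/\alpha$. Bernstein's inequality gives
$$\Pr[Z>L^{-2}]\le\exp(-\alpha d/(4L^5))=e^{-L^2/4}.$$
Both $\sum_a|q_a|$ and $\sum_a(c_a+\zeta_a)/d$ are always at most $d$. Ignoring the fallback therefore changes the expectations below by at most $d^{-10}$. Now (2) follows from $\mathrm E[(c_a+\zeta_a)(c_b+\zeta_b)]=c_ac_b(1+\psi(\eta_{ab}))$.

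If $A$ is regular, then $(\zeta-Z\mathbf 1)^TA(\zeta'-Z'\mathbf 1)=\sum_{a,b}(A_{ab}-\rho)\zeta_a\zeta_b$. Hence
$$d^2\,\mathrm E[q^TAq']=\sum_Ay_ay_b+\sum_{a,b}(A_{ab}-\rho)c_ac_b\psi(\eta_{ab}).$$
By Lemma 11(i), $c_ac_b\psi(\eta_{ab})\le L^2\eta_{ab}/\alpha\le d^2\mu_{ab}/L^3$. Summing this over the pairs outside $A$ gives (3). ∎

### 2.1 An approximation algorithm for regular 2-CSPs

Take $y_a=1-t+th_a$, for a parameter $0<t\le1/2$.

**Lemma 2.** *Suppose that $0\le\lambda\le2$ and that every pair of values, neither of them light, satisfies*
$$t^2w_{ab}^2+(1-\rho)c_ac_b\psi(\eta_{ab})\ge\lambda w_{ab}z_{ab}.\tag{4}$$
*Then the algorithm has gain at least $2\lambda(1-2L^{-2})L/d-\rho t^2-d^{-10}$ on Max Reg($r,d$).*

*Proof.* By regularity, $\sum_Ay_ay_b=(1-t^2)rd+t^2\sum_Aw_{ab}^2$. The pairs that contain a light value have $\mu$-measure at most $2L^{-2}$. By (1), (3) and (4), the constraint is satisfied with probability at least
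$$F(v)=\rho(1-t^2)+\frac{2\lambda L}d\,(v-2L^{-2})-\frac{\rho(1-v)}{L^3}-d^{-10}.$$
The function $F$ is affine, and $F(0)\ge0$ because $\rho\ge1/d$. Thus $F(v)\ge vF(1)$ on $[0,1]$. Averaging over the constraints shows that the performance ratio is at least $F(1)$. ∎

**Lemma 3.** *Max Reg($r,d$) has an algorithm with gain $G/3$. If $r=o(d)$, it has one with gain $(1-o(1))G^*$.*

*Proof.* We drop the subscripts $ab$. As all weights are at least $1/2$, Lemma 11(ii) gives $c_ac_b\psi\ge z^2/9$. By the AM–GM inequality, (4) holds with $\lambda=\frac23t\sqrt{1-\rho}$. Choose $t=\sqrt{1-\rho}\,L/(2(r+L))$. Then $2\lambda L/d=2G/3$ and $\rho t^2\le G/4$. Since $G\ge d^{-3}$, Lemma 2 gives the first claim.

Now let $\rho=o(1)$. We show that (4) holds with $\lambda=(K-o(1))t(1-t)$. If $y_a>L$ or $y_b>L$, the left side of (4) is at least $t^2w^2+Lz^2/5\ge2\sqrt{L/5}\,twz$, which is more than enough.

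Otherwise $c_ac_b=(1-o(1))y_ay_b$, and $y_ay_b\ge(1-t+tw)^2$ by Cauchy–Schwarz. Up to a factor $1-o(1)$, the left side of (4) is then at least
$$t^2w^2(1+\psi)+2t(1-t)w\psi+(1-t)^2\psi\ \ge\ 2t(1-t)w\Big(\psi+\sqrt{\psi(1+\psi)}\Big).$$
By Lemma 11(iii), the definition of $K$ and the bound $K<7$, this is at least $(K-o(1))t(1-t)wz$.

Finally choose $t=KL/(r+2KL)$. Then $2KLt(1-t)-rt^2=KLt=dG^*$, and Lemma 2 applies. ∎

### 2.2 An approximation algorithm for all 2-CSPs

Here the weights follow the lengths of the vectors, an idea from [10].

**Lemma 4.** *There is a rounding scheme with $\Pr[x=a,\ x'=b]\ge(2e-o(1))(L/d)\mu_{ab}$ for all $x\ne x'$ and all $a,b$. Hence Max 2-CSP($d$) has an algorithm with performance ratio $(2e-o(1))L/d$.*

*Proof.* With probability $L^{-1/2}$, give each variable independently the value $a$ with probability $(1+h_a)/(2d)$. Otherwise run Fig. 2 with $y_a=(1-1/L)\sqrt{h_a}+y_0$, where $y_0$ makes the average equal to 1. The average of $\sqrt{h_a}$ is at most 1, so $y_0\ge1/L$.

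Suppose that $h_a$ or $h_b$ lies outside $[L^{-2},L^2]$. Then
$$(1+h_a)(1+h_b)\ge L^2\min\{h_a,h_b\}\ge L^2d\mu_{ab},$$
so the first branch alone gives probability at least $L^{3/2}\mu_{ab}/(4d)$.

If both lie inside the interval, then $c_ac_b\ge(1-o(1))w_{ab}$. Lemma 11(iii) and $e^z\ge ez$ give $1+\psi(\eta_{ab})\ge(e-o(1))z_{ab}$. The claim now follows from (1) and (2), since the first branch more than compensates for the term $d^{-10}$. ∎

## 3 Tests and inapproximability: Background

The Unique Games Conjecture states that for every $\delta>0$ there is an $n$ for which the following problem is **NP**-hard. We are given a bipartite graph with a bijection of $[n]$ on each edge. We must decide whether some labeling of the vertices respects a fraction $1-\delta$ of the bijections, or none respects more than a fraction $\delta$.

Our tests have integer parameters $k\le d$ and $s$, and a real parameter $0<v\le1$. Let $\sigma=(\sigma_1,\dots,\sigma_s)$ be independent uniform permutations of $[k]\subseteq[d]$. They define a distribution $\nu_\sigma$ on pairs $(a,b)\in[k]^2$ as follows. The value $a$ is uniform. With probability $v$ we set $b=\sigma_j(a)$ for a uniform $j$, and otherwise $b$ is uniform and independent of $a$.

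Let $H\subset\mathbb R^k$ be the space of vectors with zero sum, on which permutations act orthogonally. The correlation operator of $\nu_\sigma$ is
$$B=\frac vs(\sigma_1+\dots+\sigma_s)\quad\text{on }H.$$
For any operator $B$ on $H$ of norm at most 1, we call $X,Y\in H^n$ *$B$-correlated* if they are jointly Gaussian, each is standard, and $\mathrm E[YX^T]=I_n\otimes B$.

**Definition 2.** *A* test of degree $r$ *assigns to each $\sigma$ a matrix $W_\sigma\in[0,1]^{d\times d}$ whose rows and columns sum to $r$. Its* completeness *is $\mathrm E_\sigma\mathrm E_{(a,b)\sim\nu_\sigma}W_\sigma(a,b)$. Its* soundness *is*
$$\sup_{n,\,p}\ \mathrm E_\sigma\mathrm E\big[p(X)^TW_\sigma\,p(Y)\big],$$
*where $X,Y$ are $B$-correlated and $p$ ranges over measurable maps from $H^n$ to distributions on $[d]$.*

We use the invariance principle in the following form [7, 12]. Fix a finite probability space $\Omega$, a Lipschitz function $\Phi:\mathbb R^N\to\mathbb R$, and $\gamma,\varepsilon>0$. There is $\iota>0$ with the following property. Suppose that each component of $F:\Omega^n\to[0,1]^N$ has all influences at most $\iota$, and has squared norm at most $(1-\gamma)^{2j}$ above degree $j$ for every $j$. Write $F$ as a multilinear polynomial in an orthonormal basis. Then replacing the nonconstant basis functions by independent standard Gaussians changes $\mathrm E\,\Phi(F)$ by at most $\varepsilon$.

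The next lemma is the reduction of [9], adapted to our notation.

**Lemma 5.** *Suppose that a test of integer degree $r$ has completeness $c$ and soundness $c'$. For every $\varepsilon>0$, it is UG-hard to distinguish instances of Max Reg($r,d$) of value at least $c-\varepsilon$ from those of value at most $c'+\varepsilon$.*

*Proof.* By total unimodularity, $W_\sigma$ is the expectation of a random $r$-regular relation $A$. Given a unique game, introduce a table of variables $f_w:[k]^n\to[d]$ for each right vertex $w$. Generate a constraint as follows.

1. Choose a left vertex $u$ with probability proportional to its degree, and two independent neighbors $w,w'$.
2. Choose $\sigma$, then $A$, then $(\mathbf x,\mathbf y)\sim\nu_\sigma^{\otimes n}$. Resample each entry of $\mathbf x$ and of $\mathbf y$ independently with probability $\gamma$.
3. Impose $A$ on $f_w(\mathbf x)$ and $f_{w'}(\mathbf y)$, with coordinates permuted by the bijections on $uw$ and $uw'$.

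By duplicating right vertices we can make the event $w=w'$ arbitrarily unlikely, and we discard it. If the game has value at least $1-\delta$, the tables that return the coordinate named by the label have value at least $c-2\delta-2\gamma$.

For arbitrary tables, let $p_u(\mathbf x)$ be the distribution of the first answer given $u$ and the point $\mathbf x$ before resampling. The value is $\mathrm E[p_u(\mathbf x)^TW_\sigma p_u(\mathbf y)]$. Let $\Pi$ be the nearest-point projection onto the probability simplex. For each of the finitely many $\sigma$, apply the invariance principle to the space $\nu_\sigma$, with $F=(p_u(\mathbf x),p_u(\mathbf y))$ and $\Phi(\xi,\xi')=\Pi(\xi)^TW_\sigma\Pi(\xi')$. The resampling provides the required decay. The Gaussian version of $\Pi\circ p_u$ is a map on $H^n$ that does not depend on $\sigma$. So if all influences of $p_u$ are at most $\iota$, the value conditioned on $u$ is at most $c'+\varepsilon/3$.

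Consequently, if the total value exceeds $c'+2\varepsilon/3$, a fraction $\varepsilon/3$ of the $u$ have a coordinate of influence above $\iota$. Label each such $u$ by that coordinate. By convexity, for a fraction $\iota/2$ of its neighbors $w$, the corresponding coordinate has influence at least $\iota/2$ on one of the $d$ noise-smoothed indicator functions of $f_w$. Each $w$ has at most $2d/(\gamma\iota)$ such coordinates, and we label it by a random one. This labeling respects an expected fraction at least $\varepsilon\gamma\iota^2/(12d)$ of the edges. Taking $\gamma=\varepsilon/8$ and then $\delta$ small enough proves the lemma. ∎

## 4 Correlated Gaussians and random permutations

For $f,g:H^n\to[0,1]$ write $\Psi_{f,g}(B)=\mathrm E[f(X)g(Y)]$, where $X,Y$ are $B$-correlated. The first lemma compares two nearby operators. For $B_0=0$ it is a weak form of Gaussian hypercontractivity. Its proof combines two standard tools, Gaussian interpolation and the level-one inequality.

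**Lemma 6.** *Let $\|B_0\|,\|B_1\|\le\beta$ with $0<\beta<1$, and suppose that $\delta=\|B_1-B_0\|/(1-\beta)<1$. Then $\Psi_{f,g}(B_1)\le\Psi_{f,g}(B_0)^{1-\delta}$.*

*Proof.* We may assume that neither function vanishes almost everywhere. Let $\tilde f(x)=\mathrm E f(\sqrt\beta\,x+\sqrt{1-\beta}\,Z)$ for a standard Gaussian $Z$, and define $\tilde g$ likewise. These functions are smooth and positive, and $\Psi_{f,g}(B)=\Psi_{\tilde f,\tilde g}(B/\beta)$.

Fix $x$, and let $\mathrm E'$ denote expectation over $Z$ reweighted by $f(\sqrt\beta\,x+\sqrt{1-\beta}\,Z)/\tilde f(x)$. Put $\xi=\mathrm E'Z$. Jensen's inequality gives
$$e^{|\xi|^2}\le\mathrm E'e^{\langle\xi,Z\rangle}\le e^{|\xi|^2/2}/\tilde f(x).$$
Since $\nabla\tilde f=\sqrt{\beta/(1-\beta)}\,\tilde f\,\xi$, we obtain
$$|\nabla\tilde f|\le\sqrt{\frac\beta{1-\beta}}\ \tilde f\sqrt{2\ln(1/\tilde f)},$$
and the same holds for $\tilde g$.

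Let $\Psi(t)=\Psi_{f,g}(B_t)$ with $B_t=(1-t)B_0+tB_1$. For $(B_t/\beta)$-correlated $X,Y$, Gaussian integration by parts gives
$$\Psi'(t)=\beta^{-1}\,\mathrm E\big\langle(I_n\otimes(B_1-B_0))\nabla\tilde f(X),\nabla\tilde g(Y)\big\rangle\le\delta\,\mathrm E\Big[\tilde f\tilde g\ln\frac1{\tilde f\tilde g}\Big]\le\delta\,\Psi\ln\frac1\Psi .$$
The first inequality uses the gradient bounds and AM–GM. The second uses the concavity of $z\ln(1/z)$. Integrating, we get $\ln(1/\Psi(1))\ge e^{-\delta}\ln(1/\Psi(0))$, and $e^{-\delta}\ge1-\delta$. ∎

From now on $B$ is the random operator of Section 3, and $B^{(j)}=B-(v/s)\sigma_j$.

**Lemma 7.** *For every $m:H^n\to[0,1]$ and every $j$,*
$$(\mathrm E\,m)^2\le\mathrm E_\sigma\Psi_{m,m}(B^{(j)})\le\mathrm E_\sigma\Psi_{m,m}(B).$$

*Proof.* Let $m_i$ be the degree-$i$ Hermite component of $m$, viewed as a symmetric tensor. Then $\Psi_{m,m}(B)=\sum_i\langle(I_n\otimes B)^{\otimes i}m_i,m_i\rangle$. Moreover,
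$$\mathrm E_\sigma B^{\otimes i}=(v/s)^i\sum_{j_1,\dots,j_i}\mathrm E_\sigma[\sigma_{j_1}\otimes\dots\otimes\sigma_{j_i}].$$
Each summand is the average of an orthogonal representation of the group $S_k^s$, so it is an orthogonal projection. Thus $\mathrm E_\sigma\Psi_{m,m}(B)$ is a sum of nonnegative terms. Passing to $B^{(j)}$ deletes the terms in which $j$ occurs. The term $i=0$, which equals $(\mathrm E\,m)^2$, remains. ∎

Let $A_\sigma=\{(a,\sigma_j(a)):a\in[k],\ j\in[s]\}$. For a map $p$ as in Definition 2, put
$$m=\sum_{a\in[k]}p_a,\qquad M=\mathrm E_\sigma\Psi_{m,m}(B),\qquad S=\mathrm E_\sigma\sum_{(a,b)\in A_\sigma}\Psi_{p_a,p_b}(B).$$
If values are drawn from $p(X)$ and $p(Y)$, then $M$ is the probability that both lie in $[k]$, and $S$ is the probability that they form a pair in $A_\sigma$. The next lemma is our main estimate.

**Lemma 8.** *Suppose that $k\ge L$ and $v/s\le1/L$. Let $\theta=s/k$ and $\kappa=k/d$. Then, uniformly in $n$ and $p$,*
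$$S\le(1+o(1))\,\theta\,e^{2Lv/s}\,(M+\kappa^2/L)+d^{-10}.$$

*Proof.* Fix a small $\beta>0$. We first show that $\Pr[\|B\|>\beta]\le d^{-10}$ for large $d$. If $s\le\beta L$, then $\|B\|\le v\le\beta$ always.

Otherwise fix $D\ge81/\beta^2$ and form $N=\lfloor s/D\rfloor=\Omega(L)$ disjoint batches of $D$ permutations. By the theorem of Bordenave and Collins [2], the norm on $H$ of a sum of $D$ independent uniform permutations tends in probability to $2\sqrt{D-1}$ as $k\to\infty$. So a batch has norm above $3\sqrt D$ with some probability $\pi=o(1)$. If at most $\beta N/3$ batches do, then $\|B\|\le\beta/3+\beta/3+D/s\le\beta$. The opposite event has probability at most $(2\pi^{\beta/3})^N\le d^{-10}$.

Suppose now that $\|B\|\le\beta$, so that $\|B^{(j)}\|\le2\beta$. Let $\delta=v/(s(1-2\beta))$ and $\epsilon=1/(d^2L)$. Every $z\ge0$ satisfies $z^{1-\delta}\le\epsilon^{-\delta}(z+\epsilon)$. Lemma 6 therefore gives
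$$\sum_{(a,b)\in A_\sigma}\Psi_{p_a,p_b}(B)\le\epsilon^{-\delta}\sum_{j=1}^s\sum_{a\in[k]}\Big(\Psi_{p_a,p_{\sigma_j(a)}}(B^{(j)})+\epsilon\Big).$$
When $\|B\|>\beta$, the left side is still at most 1.

The value $\sigma_j(a)$ is uniform and independent of $B^{(j)}$. So the expectation of the right side over all $\sigma$ is
$$\frac{\epsilon^{-\delta}}k\sum_{j=1}^s\Big(\mathrm E_\sigma\Psi_{m,m}(B^{(j)})+k^2\epsilon\Big)\le\epsilon^{-\delta}\,\theta\,(M+\kappa^2/L),$$
by Lemma 7. Finally, $\epsilon^{-\delta}=(1+O(\beta)+o(1))e^{2Lv/s}$, and $\beta$ was arbitrary. ∎

## 5 Inapproximability results for Max Reg($r,d$)

### 5.1 Intuition behind the tests

For $r\ge16L$, the intended solution uses only $k=\Theta(L/\rho)$ of the $d$ values. On these values the constraint is $A_\sigma$ with $s=\Theta(L)$. Its density $\theta$ is smaller than $\rho$ by a constant factor. By Lemma 8, a cheating solution improves on that density by only a constant factor, and we choose the constants so that it still falls short of $\rho$.

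A cheating solution therefore cannot profit from using $[k]$ much more often than a random assignment does. Both ends of a constraint then land in $[k]$ with probability $O(\kappa^2)$. This limits the gain to $O(\rho\kappa^2)=O(L^2/(rd))$.

Below, $\deg a$ and $\deg' b$ are the row and column sums of $A_\sigma$. They are at most $s$, and counting collisions between the permutations gives
$$\mathrm E[s-\deg a]=\mathrm E[s-\deg' b]\le s^2/(2k).\tag{5}$$
Note also that each of $X$ and $Y$, taken alone, is independent of $\sigma$.

### 5.2 Warm-up: Degrees up to $16\ln d$

**Lemma 9.** *Let $r\le16L$ be a positive integer and let $v=\min\{1,r/(2L)\}$. There is a test of degree $r$ with completeness at least $(1-o(1))v$ and soundness at most $(1+o(1))\rho e^{2Lv/r}$.*

*Proof.* Take $k=d$ and $s=r$. Then $M=1$, and Lemma 8 gives $S\le(1+o(1))\rho e^{2Lv/r}$.

It remains to repair the rows and columns in which permutations collide. Put $\Delta_a=r-(1-1/L)\deg a$ and $\Delta'_b=r-(1-1/L)\deg' b$. The two families have the same sum $\Delta\ge rd/L$. Define
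$$W_\sigma(a,b)=(1-1/L)A_\sigma(a,b)+\Delta_a\Delta'_b/\Delta .$$
All rows and columns sum to $r$. The second term is at most $\rho L$, so the entries lie in $[0,1]$. The completeness is at least $(1-1/L)v$.

When $\deg a=\deg' b=r$, the second term is at most $\rho/L$. By (5), the values drawn from $p(X)$ and $p(Y)$ fail this condition with probability at most $r^2/d$. Hence the expected payoff is at most $S+\rho/L+\rho Lr^2/d=S+o(\rho)$. ∎

### 5.3 The main case: Degrees from $16\ln d$ to $d/2$

**Lemma 10.** *For every real $r$ with $16L\le r\le d/2$, there is a test of degree $r$ with completeness 1 and soundness at most $\rho+(1+o(1)+O(\rho))G^*$.*

*Proof.* Let $z_0$ and $\omega$ be the constants of Lemma 12. Put $\ell=KL$ and $R=r+\ell$, and take
$$v=1,\qquad s=\lceil2L/z_0\rceil,\qquad k=\lfloor\ell d/(\omega R)\rfloor .$$
The bounds in Lemma 12 give $L\le s\le r$ and $L\le k\le d/2$. Define
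$$W_\sigma(a,b)=\begin{cases}A_\sigma(a,b)&a,b\in[k],\\ (r-\deg a)/(d-k)&a\in[k],\ b\notin[k],\\ (r-\deg' b)/(d-k)&a\notin[k],\ b\in[k],\\ (r(d-2k)+|A_\sigma|)/(d-k)^2&a,b\notin[k].\end{cases}$$
All rows and columns sum to $r$. The entries lie in $[0,1]$, because $s\le r\le d-k$ and $2k\le d$. The completeness is 1, because $\nu_\sigma$ is supported on $A_\sigma$.

For the soundness, fix $p$, and let $\bar m=\mathrm E\,m$ and $Q=(\rho-\theta)/(1-\kappa)^2$. Let $W^\circ_\sigma$ be obtained from $W_\sigma$ by replacing, in the last three cases, the degrees by $s$ and $|A_\sigma|$ by $ks$. With $\chi$ the indicator function of $[k]$, a check of the four cases shows that
$$W^\circ_\sigma(a,b)=\rho+A_\sigma(a,b)-\theta\chi(a)\chi(b)-Q\,(\chi(a)-\kappa)(\chi(b)-\kappa).$$
In the fourth case $W_\sigma\le W^\circ_\sigma$. By (5), the excess of $W_\sigma$ in the second and third cases contributes at most $\bar ms^2/(k(d-k))\le2\theta^2\kappa\bar m$ in total. The expected payoff is thus at most
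$$\rho+S-\theta M-Q(M-2\kappa\bar m+\kappa^2)+2\theta^2\kappa\bar m.\tag{6}$$

By Lemma 8, $S-\theta M\le PM+o(\theta\kappa^2)$, where $P=(1+o(1))\theta(e^{z_0}-1)$ does not depend on $p$. Using $Kz_0=2\omega/(1-\omega)$ and $e^{z_0}=1/(1-\omega^2)$, we find
$$\kappa\sim\frac\ell{\omega R},\qquad d\theta\sim(1-\omega)R,\qquad dP\sim\frac{\omega^2R}{1+\omega},\qquad dQ\sim\frac{\omega^2R^2}{\omega R-\ell}.\tag{7}$$
Here $\omega R-\ell\ge\omega R/2$. In particular $P<Q/2$, and each of $\theta$, $P$ and $Q$ is $\Theta(\rho)$.

The coefficient of $M$ in the resulting bound is $P-Q<0$, so we may use $M\ge\bar m^2$ from Lemma 7. Up to $o(\rho\kappa^2)$, the amount by which (6) exceeds $\rho$ is then at most
$$-(Q-P)\bar m^2+2(Q+\theta^2)\kappa\bar m-Q\kappa^2\ \le\ \kappa^2\Big(\frac{(Q+\theta^2)^2}{Q-P}-Q\Big)=(1+O(\rho))\,\frac{\kappa^2}{1/P-1/Q}.$$
By (7), $1/P-1/Q\sim d(R+\ell)/(\omega R)^2$. The last fraction is therefore asymptotic to $\ell^2/(d(r+2\ell))=G^*$. Since $\rho\kappa^2=\Theta(G^*)$, the lemma follows. ∎

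### 5.4 Proofs of Theorems 1, 2 and 3

The algorithms are given by Lemmas 3 and 4. Each hardness statement follows by applying Lemma 5 to a test, with $\varepsilon$ small in terms of $d$.

*Proof of Theorem 1.* For $r<16L$, the test of Lemma 9 has a ratio of soundness to completeness that is $O(L/d)=O(G)$. For $16L\le r\le d/2$ we use Lemma 10, noting that $G^*=O(G)$ in this range.

For $r>d/2$, let $W_\sigma$ be the test of degree $d/2$ from Lemma 10. Its soundness is at most $1/2+O(L^2/d^2)$. Define
$$W'_\sigma(a,b)=1-2(1-\rho)(1-W_\sigma(a,b)).$$
This is a test of degree $r$ with completeness 1. Its soundness is at most $\rho+O((1-\rho)L^2/d^2)=\rho+O(G)$. ∎

*Proof of Theorem 2.* For $r\le2L$, Lemma 9 has $v=r/(2L)$, which gives the ratio $(1+o(1))e\rho/v=(2e+o(1))L/d$.

For linear equations take $k=d$, $s=1$ and $v=1/(2L)$. Let $\sigma_1$ be a uniform cyclic shift and let $W_\sigma=A_\sigma$; this is essentially the test of [9]. The proof of Lemma 5 works for any distribution on $\sigma$, and now produces only equations $x'-x=c$. The completeness is at least $v$. Here $\|B\|=v$ and $B^{(1)}=0$, and $\sigma_1(a)$ is uniform. So the proof of Lemma 8 applies and gives soundness at most $(e+o(1))/d$. ∎

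*Proof of Theorem 3.* Apply Lemma 10 with $\rho=o(1)$. ∎

## 6 The status of the remaining constants

Theorem 1 gives the order of the gain for every $r$, but we have not determined the leading constant in two ranges. The first is $r=c\ln d$ with $2<c<16$. There, Lemmas 3, 4 and 9 place the threshold, under the conjecture and in units of $\ln d/d$, asymptotically between
$$\max\Big\{2e,\ c+\frac{K^2}{c+2K}\Big\}\qquad\text{and}\qquad ce^{2/c}.$$
Numerically, these bounds differ by less than four percent. The second range is $r=\Omega(d)$.

For $r\ge16\ln d$ our hard instances are almost satisfiable. We do not prove the same hardness for satisfiable instances.

## A Two calculations

**Lemma 11.** *Uniformly for $\eta\in[0,1]$, with $z=2L\eta$:*

*(i) $0\le\psi(\eta)\le\eta/\alpha$;*

*(ii) $\psi(\eta)\ge(1-o(1))z^2/2$;*

*(iii) $\psi(\eta)\ge(1-o(1))\min\{e^z-1,\,4z\}$.*

*Proof.* Expanding $\varphi$ in the Hermite polynomials $\mathrm{He}_i$ gives $\psi(\eta)=\sum_{i\ge1}\hat\varphi_i^2\eta^i$, where
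$$\hat\varphi_i=\frac{\mathrm{He}_{i-1}(\tau)\,e^{-\tau^2/2}}{\alpha\sqrt{2\pi\,i!}}.$$
The squares of the coefficients sum to $1/\alpha-1$, which proves (i).

We have $e^{-\tau^2/2}/(\alpha\sqrt{2\pi})\sim\tau$ and $\tau^2\sim2L$. Hence $\hat\varphi_i^2\sim(2L)^i/i!$ for every fixed $i$. The term $i=2$ proves (ii), and (ii) implies (iii) for $z\ge8$. On $0<z\le8$, the ratio of $\sum_{i=1}^Nz^i/i!$ to $e^z-1$ tends uniformly to 1 as $N\to\infty$. This proves (iii) in the remaining range. ∎

**Lemma 12.** *The minimum defining $K$ is attained at a unique point $z_0$. With $\omega=\sqrt{1-e^{-z_0}}$,*
$$Kz_0=\frac{2\omega}{1-\omega},\qquad0.6<\omega<0.61,\qquad0.44<z_0<0.47,\qquad6<K<6.73 .$$

*Proof.* Substitute $z=-\ln(1-\omega^2)$ with $0<\omega<1$. The function to be minimized becomes $2\omega/((1-\omega)z)$. Its derivative in $\omega$ has the sign of $(1+\omega)z/\omega^2-2$. This expression is increasing, because $z/\omega^2=1+\omega^2/2+\omega^4/3+\cdots$. It is negative at $0.6$ and positive at $0.61$. This locates $\omega$ and $z_0$, and gives $K>3/0.47>6$. Evaluating the function at $\omega=0.6$ gives $K<6.73$. ∎
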